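# Marginal Screening Identifies the Sufficient Variables under Matérn Image Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal screening examines one predictor at a time, whereas the sufficient variable set is defined by conditional independence. In general the marginal laws do not determine this set. We show that they do for the standard Gaussian models of images. Let the predictors be increasing transforms of a Matérn Gaussian field in dimension $d\ge2$, and let the probability of a response slice depend on finitely many of them through an arbitrary measurable link. Then the sufficient set is exactly the set of points where a single marginal rank utility fails to be real analytic. No link and no placement of the active points is exceptional. Within the Matérn family, the marginal laws fail to determine the model only for one-dimensional autoregressions. We give two procedures that use only the marginal utilities of $p$ pixels. The first controls false discoveries for conditional independence hypotheses in large samples. On suitably refined grids, it also locates the active points of each fixed model at a model-dependent polynomial rate. The second concerns the logarithmic limit of the Matérn family. For each fixed link and almost every placement, it recovers the active pixels exactly when $\log p=n^{\xi+o(1)}$ and $\xi>0$ is small enough.

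**Keywords:** high dimensionality; sufficient variable screening; false discovery control; Gaussian random fields; pure interactions

## 1. Introduction

When the number $p$ of predictors far exceeds the sample size $n$, a search over subsets is out of reach, and predictors are examined one at a time. Fan and Lv (2008) did this with the Pearson correlation [1]. Model-free utilities were developed by Zhu et al. (2011), Li et al. (2012), He et al. (2013) and Xie et al. (2020) [2–5]. The sure screening theorems for these utilities assume that every active predictor has a marginal signal.

The target of screening, however, is conditional. Following Cook (2004) and Yin and Hilafu (2015), the sufficient set is the smallest $\mathcal A$ with $Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}$ [6,7]. Yuan et al. (2023) proposed to find this set, for each quantile slice of $Y$, from marginal rank statistics alone, and applied the proposal to the pixels of lung CT images [8].

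Their argument rests on the assertion that an inactive predictor is marginally independent of the slice ([8], Lemma 1). This is false: take $Y=X_1+\varepsilon$ and a Gaussian $X_2$ correlated with $X_1$. The converse also fails, even under the autoregressive design of their simulations. If the $X_j$ are standard Gaussian with correlations $\rho^{|j-l|}$, then

$$Y=\operatorname{sign}(X_1-\rho X_2)\,\operatorname{sign}(X_3-\rho X_2)\tag{1}$$

is independent of every $X_j$. Indeed, for each $j$, one factor is a fair sign independent of the pair formed by $X_j$ and the other factor. The difficulty extends beyond marginal methods. For independent predictors, statistical query algorithms need a cost of order $p^s$ to find a pure interaction of order $s$; see Joshi et al. (2024) [9].

In this paper we show that the aim of [8] can nevertheless be reached for images. The utility map must be read differently: an active point is one where the map is *singular*, whatever its height there. Inactive pixels help, because each is a noisy linear projection of the active ones. For predictors with a Gaussian copula, we prove the following.

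1. For every Matérn correlation in dimension $d\ge2$, and for a large nonstationary class, every finite sufficient set equals the singular set of one marginal utility (Theorem 2). The link is arbitrary. This is the main result.
2. The marginal laws determine all sparse models if and only if the columns of the correlation function satisfy no homogeneous polynomial relation (Theorem 1). In the Matérn family, this fails exactly for the one-dimensional autoregressions (Corollary 1).
3. For Matérn images and large $n$, a marginal procedure controls the familywise error rate for *conditional* hypotheses, without sparsity or covariance estimation. On suitably refined grids, it locates the active points of every fixed sparse model (Theorem 3).
4. For a log-correlated image design, a marginal procedure recovers the active pixels exactly when $\log p$ is a small power of $n$. This holds for every fixed link and almost every placement (Theorem 4).

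The closest earlier work concerns points of impact in functional regression. Kneip et al. (2016) and Poß et al. (2020) located such points, for curves, as kinks of $t\mapsto\operatorname{Cov}\{Y,X(t)\}$ [10,11]. The idea of searching for singularities is theirs. Their methods require a nonzero average derivative at each active point, which excludes, for example, every even link. Berrendero et al. (2016) selected local maxima of a marginal dependence measure [12]. In learning theory, Kalai et al. (2009), Cornacchia et al. (2025) and Chandrasekaran and Klivans (2025) showed that a random perturbation of the design makes a previously fixed link visible [13–15]. In Theorem 2, one unperturbed design makes all links visible.

Section 2 introduces the utility and its identification properties. Section 3 gives the two procedures, Section 4 works through two examples, and Section 5 discusses limitations. The proofs are in Appendix A.

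## 2. Sufficient Screening Utility

### 2.1. A Marginal Rank Utility

The predictors are $X=\{X(t):t\in D\}$. Except in Lemma 1 and Theorem 1, where $D$ is any set, $D$ is an open connected subset of $\mathbb R^d$. Let $G_1,\dots,G_K$ be fixed measurable slices of the response, such as intervals between its quantiles. We use two assumptions.

**(I) (Gaussian Copula)** $X(t)=\psi_t\{Z(t)\}$, where each $\psi_t$ is unknown and strictly increasing. The field $Z$ is centered Gaussian, with unit variances and a strictly positive definite correlation function $C$.

**(II) (Sparsity in Each Slice)** For each $k$, there are a finite set $\mathcal A_k\subset D$ and a measurable *link* $g_k$ such that $\Pr(Y\in G_k\mid X)=g_k(Z_{\mathcal A_k})$.

We take $\mathcal A_k$ minimal, so that $g_k$ is not almost everywhere equal to a function of fewer arguments. The minimal set is unique because Gaussian densities are positive. The sufficient set of the sliced response is $\mathcal A=\bigcup_k\mathcal A_k$.

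The utility of the point $t$ for the $k$-th slice is

$$u_k(t)=\mathbb E\big[I(Y\in G_k)\,e^{\mathrm iZ(t)}\big].\tag{2}$$

Here $Z(t)=\Phi^{-1}[F_t\{X(t)\}]$, where $F_t$ is the distribution function of $X(t)$. Thus $u_k(t)$ depends only on the law of the pair $(Y,X(t))$.

**Remark 1.** Up to normalization, the utility of [8] uses the Wilcoxon score $\Phi(z)-1/2$ in place of $e^{\mathrm iz}$. That score is odd, so its utility vanishes for every even link. Fourier scores were used for dimension reduction by Zhu and Zeng (2006) [16].

For distinct points $a_1,\dots,a_s$, write $Z_a=(Z(a_j))_{j\le s}$ and $\Sigma=\operatorname{Cov}(Z_a)$, and let $v(t)=(C(t,a_j))_{j\le s}$. For a bounded measurable $g:\mathbb R^s\to\mathbb R$, define

$$H(v)=\mathbb E\Big[g(Z_a)\exp\Big\{\mathrm i\,v^\top\Sigma^{-1}Z_a+\tfrac12\big(v^\top\Sigma^{-1}v-1\big)\Big\}\Big],\qquad v\in\mathbb C^s.\tag{3}$$

**Lemma 1.** *The function $H$ is entire, and for real $\omega$,*

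$$\mathbb E\big[g(Z_a)e^{\mathrm i\omega Z(t)}\big]=e^{(1-\omega^2)/2}H\{\omega v(t)\}.\tag{4}$$

*Moreover, $H\equiv0$ if and only if $g=0$ almost everywhere. Also, $\partial_jH\equiv0$ if and only if $g$ is almost everywhere equal to a function free of its $j$-th argument.*

In particular, $u_k(t)=H\{v(t)\}$ for the function $H$ built from $g_k$. The marginal utilities therefore show us a function of $s$ variables only along a $d$-dimensional surface, although $s$ may be much larger than $d$.

### 2.2. Identification Properties of the Utility

Call a design *marginally sufficient* if, among models satisfying (II), the laws of the pairs $(I(Y\in G_k),X(t))$, $t\in D$, determine $\mathcal A_k$ and $g_k$.

**Theorem 1 (Criterion for Marginal Sufficiency).** *Under (I), the design is marginally sufficient if and only if there are no distinct points $a_1,\dots,a_s$ and nonzero homogeneous polynomial $P$ such that*

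$$P\{C(t,a_1),\dots,C(t,a_s)\}=0\quad\text{for all }t\in D.\tag{5}$$

*If (5) holds, some smooth nonconstant link makes $I(Y\in G_k)$ independent of every $X(t)$.*

This criterion adapts the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007) [17]. It fails for every finite design with $p\ge2$: take $s=2$ and multiply linear forms that vanish on the vectors $v(t)$. Our main result shows that image designs have a property much stronger than marginal sufficiency. It applies under either of the following conditions.

**(C1)** $C(t,a)=f(\lambda|t-a|)$, where $f(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, $K_\nu$ is the modified Bessel function, and $\nu,\lambda>0$.

**(C2)** $C$ is continuous, and $C(\cdot,a)$ is real analytic on $D\setminus\{a\}$ for each $a$. For every $a$ and every unit vector $e$, the function $r\mapsto C(a+re,a)$ is not given near $0+$ by a convergent power series in $r^{1/q}$, for any integer $q\ge1$.

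Condition (C1) is the whole Matérn family [18], including the exponential correlation $\nu=1/2$. Condition (C2) allows nonstationarity. Its last requirement holds whenever $1-C(a+re,a)$ is of exact order $r^\gamma$ with $\gamma$ irrational, or of exact order $r^\gamma\log(1/r)$.

**Theorem 2 (Sufficient Screening Property).** *Suppose that $d\ge2$, that (I) and (II) hold, and that $C$ satisfies (C1) or (C2). Then, for every $k$,*

$$\mathcal A_k=\{t\in D:\ u_k\text{ is not real analytic at }t\}.\tag{6}$$

*Moreover, given $C$, the values of $u_k$ on any nonempty open subset of $D$ determine $\mathcal A_k$ and $g_k$.*

Equation (6) is the correct replacement for Lemma 1 of [8] under these designs: an inactive point is one where the utility is analytic. Reading off $\mathcal A_k$ from (6) requires no knowledge of $C$, of the $\psi_t$, or of $|\mathcal A_k|$.

**Corollary 1 (Classification of Matérn Designs).** *Under (I) and (C1), the design is marginally sufficient if and only if $d\ge2$ or $\nu\notin\{1/2,3/2,5/2,\dots\}$.*

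The exceptions are exactly the Matérn processes that are continuous-time autoregressions.

**Remark 2.** Roughness alone does not suffice. For $C(t,a)=(1+|t-a|)^{-1}$ and $d\ge2$, the $d+1$ ratios $v_j/v_{d+2}$ are algebraic functions of $d$ variables. They satisfy a polynomial relation, which gives (5) after homogenization. This correlation has the same leading singularity as $e^{-|t-a|}$, for which (6) holds. The proof under (C1) must therefore use global properties of $f$.

## 3. False Discovery Control

From now on $d\ge2$ and $D=(0,1)^d$. We observe $n$ independent copies $(Y_l,X_l)$ on the grid $T=D\cap N^{-1}\mathbb Z^d$, which has $p=(N-1)^d$ pixels. Let $R_l(t)$ be the rank of $X_l(t)$ among $X_1(t),\dots,X_n(t)$. Let $z_{r:n}$ be the mean of the $r$-th order statistic of $n$ standard normal variables. Put

$$\hat u_k(t)=\frac1n\sum_{l=1}^nI(Y_l\in G_k)\exp\{\mathrm i\,z_{R_l(t):n}\},\qquad \epsilon_n=\frac{d_n+4\sqrt{\log(5pK/\alpha)}}{\sqrt n},$$

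where $\alpha\in(0,1)$ and $d_n^2=n-\sum_rz_{r:n}^2$. The constant $d_n^2$ is the sum of the variances of the normal order statistics. It is $O(\log\log n)$ by Bobkov and Ledoux (2019) [19].

**Lemma 2.** *Under (I), $\max_{k\le K,\,t\in T}|\hat u_k(t)-u_k(t)|\le\epsilon_n$ with probability at least $1-\alpha$.*

### 3.1. Control for Conditional Hypotheses

For an open ball $B$, consider

$$\mathbb H_{0,B,k}:\quad I(Y\in G_k)\perp\!\!\!\perp X_{B\cap D}\mid X_{D\setminus B}.$$

Under (II), this hypothesis is true whenever $B\cap\mathcal A_k=\emptyset$. We test it with differences of high order, which nearly annihilate analytic functions. Let $L=\lceil\log(np)\rceil$ and $\beta_j=(-1)^j4^{-L}\binom{2L}{L+j}$, and define

$$\Delta_0u(t,b)=\sum_{j=-L}^L\beta_j\,u(t+jb),\qquad \Delta_1u(t,b)=\sum_{j=-L}^L\frac jL\,\beta_j\,u(t+jb).$$

Both contrasts have absolute weights summing to at most one. Both annihilate polynomials of degree at most $2L-2$. Call $(t,b)$ *admissible* if:

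- $b=2^je/N$ for an integer $j\ge0$ and some $e\in\mathbb Z^d$ with $0<\|e\|_\infty\le L$;
- all $2L+1$ nodes lie in $T$, and $L^3|b|\le1$.

**Algorithm 1.** Screening by singularities.

**Input:** The sample, the slice $G_k$ and the level $\alpha$.
**Output:** A family $\hat{\mathcal B}_k$ of disjoint balls.

**Step 1** Compute $\hat u_k(t)$ for $t\in T$.
**Step 2** For each admissible $(t,b)$, mark the open ball with center $t$ and radius $L^3|b|$ if $|\Delta_0\hat u_k(t,b)|$ or $|\Delta_1\hat u_k(t,b)|$ exceeds $2\epsilon_n$.
**Step 3** Go through the marked balls by increasing radius, retaining each one that is disjoint from those already retained.

For one slice, the cost is $O(np\log n)+pL^{O(d)}$. Reporting the narrowest significant regions is an idea from change-point analysis; see Fryzlewicz (2024) [20].

**Theorem 3 (False Discovery Control and Sure Screening).** *Suppose (I) and (C1) hold.*

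*(i) There is $n_0=n_0(\nu,\lambda,d)$ such that, for $n\ge n_0$ and every conditional law of $Y$ given $X$, sparse or not,*

$$\Pr\{\mathbb H_{0,B,k}\text{ is true for some }k\text{ and some }B\in\hat{\mathcal B}_k\}\le\alpha.$$

*In particular, the false discovery rate is at most $\alpha$.*

*(ii) Fix $K$, $\alpha$ and a model satisfying (II). Suppose that $\mathcal A\subset T$, that $N\ge n^c$ for some $c>0$, and that $\log p=n^{o(1)}$. There are constants $\gamma,M>0$, depending on the model, with the following property. For all large $n$, with probability at least $1-\alpha$, each $\hat{\mathcal B}_k$ consists of exactly $|\mathcal A_k|$ balls. Each ball contains exactly one point of $\mathcal A_k$ and has radius at most*

$$\delta_n=ML^3\max\{N^{-1},(L^2\epsilon_n)^{1/\gamma}\}.$$

### 3.2. Exact Recovery in Ultra-High Dimension

For fixed $\nu>0$, neighboring pixels become nearly identical as $N$ grows, so Theorem 3 reports small regions. We now turn to the limit $\nu=0$, regularized at the pixel scale.

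**(C3)** $C(t,a)=K_0\big(\lambda\sqrt{|t-a|^2+N^{-2}}\big)\big/K_0(\lambda/N)$ for a fixed $\lambda>0$.

This function is strictly positive definite because $K_0(\sqrt x)$ is completely monotone and nonconstant. For $d=2$, its spectrum decays like the inverse square of the frequency, down to the pixel scale. That is approximately the law observed in natural images [21].

Let $e_1$ be the first coordinate vector. The next algorithm ignores pixels whose comparison points fall outside $T$.

**Algorithm 2.** Screening by local symmetry.

**Input:** The sample and the slice $G_k$.
**Output:** A set $\hat{\mathcal A}_k$ of pixels.

**Step 1** Compute $\hat u_k(t)$ for $t\in T$, and put $\tau=n^{-1/4}$.
**Step 2** Keep the pixels $t$ with $|\hat u_k(t+e_1/N)-\hat u_k(t)|>\tau$.
**Step 3** Of these, retain those with $|\hat u_k(t+x/N)-\hat u_k(t-x/N)|\le\tau$ for all $x\in\mathbb Z^d$ with $|x|\le\sqrt n$.

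**Theorem 4 (Exact Recovery).** *Let $g:\mathbb R^s\to[0,1]$ be measurable and depend on each of its arguments. There are an integer $m=m(g)\ge1$ and a Lebesgue-null set $\mathcal N\subset D^s$, depending on $g$ and $\lambda$, with the following property. Fix $(a_1,\dots,a_s)\notin\mathcal N$, and let $a_j^N$ be a pixel nearest to $a_j$. Suppose that (I) and (C3) hold, that*

$$\Pr(Y\in G_k\mid X)=g\{Z(a_1^N),\dots,Z(a_s^N)\},$$

*and that $\log p=n^{\xi+o(1)}$ with $0<\xi<1/(4m)$. Then, for all large $n$,*

$$\Pr\big(\hat{\mathcal A}_k=\{a_1^N,\dots,a_s^N\}\big)\ge1-1/p.$$

The algorithm does not use $g$, $s$, $m$ or $\lambda$. On the event used in the proof, Step 2 keeps $O(n^{d/4})$ pixels, and the total cost is $O(np\log n)$.

## 4. Examples

**Example 1.** Let $C(t,a)=e^{-|t-a|}$ in the plane. Apply model (1) to $Z$ at three equally spaced collinear points, with the slice $\{Y=1\}$. Along their line the field is an autoregression, so $Y$ is independent of every predictor on the line, including the three active ones. By Theorem 2, the utility is nevertheless singular at exactly these three points. All the marginal information comes from inactive pixels off the line.

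**Example 2.** Let $Y$ be binary with link $g(z)=(1+\sin z_1\sin z_2\sin z_3)/2$. If the pixels are independent, $Y$ is independent of every pair of pixels. For general $\Sigma$,

$$H(v)=\frac{e^{-1/2}}2+\frac{\mathrm ie^{-2}}{16}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\exp\Big(-\sigma^\top v-\sum_{j<l}\sigma_j\sigma_l\Sigma_{jl}\Big).$$

Under (C3), put $\kappa=1/K_0(\lambda/N)\asymp1/\log p$. For fixed $x\in\mathbb Z^d$, a Taylor expansion gives

$$u(a_1^N)-u(a_1^N+x/N)=\frac{\mathrm i\cosh1}{4e^2}\,K_0(\lambda|a_2-a_3|)\,\kappa^2\log(1+|x|^2)+O(\kappa^3).$$

The three-way interaction thus leaves a logarithmic peak at each active pixel, with increments of order $(\log p)^{-2}$. The proof of Theorem 4 applies with $m=2$ and every placement of distinct points.

## 5. Conclusions

Under the image designs considered here, one marginal rank utility identifies every finite sufficient set, without a marginal signal condition or any restriction on the link.

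The results use a Gaussian copula and a correlation that is analytic off the diagonal. The power statements concern a fixed model, and we give no general bound on $\gamma$ or $m$. Some dependence on the link is unavoidable, because Theorem 1 gives invisible links on every finite grid. The rate in Theorem 3 is not optimized, and faster rates are known under the stronger link assumptions of [11]. The factor $L^3$ makes Algorithm 1 an asymptotic construction, and no numerical study is reported. Sharper calibration and non-Gaussian copulas are left open.

## Appendix A. Main Proofs

We omit the index $k$ when the slice is fixed.

### Appendix A.1. Proof of Lemma 1

The function $H$ is entire by dominated convergence. Given $Z_a$, the variable $Z(t)$ is normal with mean $v^\top\Sigma^{-1}Z_a$ and variance $1-v^\top\Sigma^{-1}v$, where $v=v(t)$. This gives (4).

Let $\varphi_\Sigma$ be the density of $Z_a$. If $H\equiv0$, the Fourier transform of $g\varphi_\Sigma$ vanishes, so $g=0$ almost everywhere. For real $x$, a Gaussian change of measure gives

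$$H(-\mathrm ix)=e^{-1/2}\,\mathbb E\,g(Z_a+x).\tag{A1}$$

An entire function is determined by its values on $\mathrm i\mathbb R^s$. Hence $\partial_jH\equiv0$ if $g$ is free of its $j$-th argument. Conversely, suppose $\partial_jH\equiv0$. By (A1), the transform (3) of $g(\cdot+he_j)-g$ vanishes for every real $h$. Each of these differences is then zero almost everywhere, and Fubini's theorem finishes the proof. ∎

### Appendix A.2. Proof of Theorem 1

Suppose two models have the same marginal laws. Regard the difference $g$ of their links as a function on the union of their active sets. By (4), $H\{\omega v(t)\}=0$ for all $\omega$ and $t$. Every homogeneous part of $H$ therefore vanishes at every $v(t)$, and so do its real and imaginary parts. If there is no relation (5), then $H\equiv0$, and the links agree.

Conversely, let (5) hold with a real $P$ of degree $m\ge1$. Take a nonzero real $\eta\in C_c^\infty(\mathbb R^s)$ and put $h=\{P(\Sigma\nabla)\eta\}/\varphi_\Sigma$. This function is smooth and bounded, and

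$$\mathbb E\big[h(Z_a)e^{\mathrm iw^\top Z_a}\big]=(-\mathrm i)^mP(\Sigma w)\int\eta(z)e^{\mathrm iw^\top z}\,dz.$$

The right side is not identically zero, but it vanishes at $w=\omega\Sigma^{-1}v(t)$. Thus $h\ne0$, while $\mathbb E[h(Z_a)e^{\mathrm i\omega Z(t)}]=0$ for all $\omega$ and $t$. For small $c>0$, the nonconstant link $1/2+ch$ has the same marginal laws as the constant link $1/2$. ∎

### Appendix A.3. An Independence Lemma for Bessel Functions

The function $f$ of (C1) is holomorphic on the Riemann surface of the logarithm. We use two standard formulas ([22], 10.40.2 and 10.34.4):

$$f(z)=c_\nu z^{\nu-1/2}e^{-z}\{1+O(1/|z|)\}\quad\text{as }z\to\infty,\ \ |\arg z|\le3\pi/2-\delta,\tag{A2}$$

$$K_\nu(e^{-2\pi\mathrm i}z)=2\cos(\nu\pi)K_\nu(e^{-\pi\mathrm i}z)-K_\nu(z).\tag{A3}$$

Here $c_\nu\ne0$, and $\delta>0$ is arbitrary. We also use the following classical fact.

**(PL)** If $F$ is holomorphic and polynomially bounded on $S=\{|w|\ge R,\ |\arg w|\le3\pi/4\}$, and decays exponentially on the positive axis, then $F\equiv0$.

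To see this, divide by a power of $w$ and translate, so that $F$ is bounded on a full sector of the same opening. The Phragmén–Lindelöf principle in its upper and lower halves gives exponential decay on the imaginary axis. A bounded holomorphic function on a half-plane with such boundary decay is zero, because its logarithmic integral diverges [23].

The next proof combines monodromy with the separation of exponential scales, a device familiar from differential Galois theory [24].

**Lemma A1.** *Let $F_1,\dots,F_q$ be rational functions with $F_j(w)=c_j^2w^2+O(|w|)$ at infinity, where $c_j\neq0$. Suppose that each $F_j$ has a zero $w_j$ that is neither a zero nor a pole of the others. Suppose that this zero is simple, or that it is double and $\nu-1/2\notin\mathbb Z$. Along a ray to infinity, let $\rho_j$ be a continuous branch of $\sqrt{F_j}$ on the surface of the logarithm, with argument tending to a limit in $(-\pi/2,\pi/2)$. If $Q$ is entire and $Q\{f(\rho_1),\dots,f(\rho_q)\}=0$ far out on the ray, then $Q\equiv0$.*

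**Proof.** Write $y_j=f(\rho_j)$. The relation $Q(y)=0$ persists under analytic continuation along paths that avoid the zeros and poles of the $F_j$.

Choose the signs of the $c_j$ so that $\rho_j=c_jw+O(1)$. Turn the ray slightly, avoiding countably many directions, and then rotate it onto the positive axis. We may thus assume that $\operatorname{Re}c_j>0$ for all $j$. We may also assume that $\operatorname{Re}(\mathbf m\cdot c)=0$ implies $\mathbf m\cdot c=0$ for $\mathbf m\in\mathbb Z^q$.

Call a polynomial $P$ *pure of weight $\mu$* if all its monomials $y^{\mathbf m}$ satisfy $\mathbf m\cdot c=\mu$. By (A2), $e^{\mu w}P(y)$ is then polynomially bounded on $S$. Hence (PL) gives the implication

$$P(y)=O\big(e^{-(\operatorname{Re}\mu+\delta)w}\big)\text{ as }w\to+\infty\text{ for some }\delta>0\quad\Longrightarrow\quad P(y)\equiv0.\tag{A4}$$

Suppose that $Q\not\equiv0$. The numbers $\operatorname{Re}(\mathbf m\cdot c)$, over the monomials of $Q$, form a discrete set. Their minimum is attained by finitely many monomials, and the corresponding terms form a nonzero pure polynomial $P$, of weight $\mu$ say.

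The Taylor coefficients of $Q$ are absolutely summable. Also, for each $\eta>0$, we have $|y_j|\le e^{-(1-\eta)w\operatorname{Re}c_j}$ for large positive $w$. The remaining terms of $Q(y)$ therefore sum to $O(e^{-(\operatorname{Re}\mu+\delta)w})$ for some $\delta>0$. By (A4), $P(y)\equiv0$.

Now choose a nonzero pure $P$ with $P(y)\equiv0$ that involves as few variables as possible, and let $\mu$ be its weight. It is not constant. After relabeling,

$$P=\sum_{l=0}^hy_1^lP_l(y_2,\dots,y_q),\qquad h\ge1,\quad P_h\neq0,$$

where $P_l$ is pure of weight $\mu-lc_1$. Continue the relation from the ray to a point near $w_1$, once clockwise around $w_1$, and back along the same path. This leaves $y_2,\dots,y_q$ unchanged. It replaces $y_1$ by $\tilde y_1=f(e^{-\pi\mathrm i}\rho_1)$ if the zero is simple, and by $\tilde y_1=f(e^{-2\pi\mathrm i}\rho_1)$ if it is double.

In both cases, (A2) and (A3) give $|\tilde y_1|\asymp w^{\nu-1/2}e^{w\operatorname{Re}c_1}$ on the ray. The second case uses $\cos(\nu\pi)\ne0$. We obtain

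$$P_h=-\sum_{l<h}\tilde y_1^{\,l-h}P_l.$$

Up to a power of $w$, the $l$-th term is bounded by $\exp[-w\operatorname{Re}\{\mu-hc_1+2(h-l)c_1\}]$. Since $P_h$ has weight $\mu-hc_1$, (A4) gives $P_h(y_2,\dots,y_q)\equiv0$. This contradicts the choice of $P$. ∎

### Appendix A.4. Proof of Theorem 2

Each $v_j$ is real analytic away from $a_j$, so $u=H(v)$ is real analytic off the active set. By Lemma 1 and relabeling, Equation (6) follows from the next claim.

**Claim.** *If $H$ is any entire function on $\mathbb C^s$ and $u(t)=H\{v(t)\}$ is real analytic at $a_1$, then $\partial_1H\equiv0$.*

The claim also gives the last assertion of the theorem. Removing finitely many points leaves $D$ connected, so two utilities that agree on an open set agree on $D$. Their difference $H\{v(t)\}$ is zero, and hence analytic at every active point of either model. By the claim, $H$ is constant, and therefore zero. The links agree by Lemma 1.

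Below, $v'=(v_2,\dots,v_s)$.

**Proof of the claim under (C2).** We use induction on $s$. For a unit vector $e$, the function

$$F(r,x)=H\{x,v'(a_1+re)\}-u(a_1+re)$$

extends holomorphically near $(0,1)$. It satisfies $F\{r,C(a_1+re,a_1)\}=0$ for small $r\ge0$.

Suppose that $F\not\equiv0$. By Weierstrass preparation and the Newton–Puiseux theorem [25], its roots near $x=1$, for small $r>0$, are given by finitely many convergent series in some $r^{1/q}$. A continuous root coincides with one of them near $0$. This contradicts (C2), so $F\equiv0$.

By analytic continuation, $\partial_1H\{x,v'(t)\}=0$ for all $x\in\mathbb C$ and all $t\in D$. For $s=1$ this is the claim. For $s>1$, fix $x$ and apply the induction hypothesis to $\partial_1H(x,\cdot)$ at each of $a_2,\dots,a_s$. This function is then constant, and hence zero.

**Proof of the claim under (C1).** Rescale so that $\lambda=1$ and $a_1=0$. Put $\tilde f(r)=f(e^{-\pi\mathrm i}r)$.

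*Step 1: a second value of the first coordinate.* The functions $r\mapsto u(re)$ and $r\mapsto v'(re)$ extend holomorphically to a disc about $0$ that does not depend on the unit vector $e$. For small $r>0$, we have $u(re)=H\{f(r),v'(re)\}$. Continue this identity from $r$ to $e^{-\pi\mathrm i}r$, and then replace $e$ by $-e$. This gives

$$H\{\tilde f(r),v'(re)\}=H\{f(r),v'(re)\}\quad\text{for all unit vectors }e\text{ and small }r>0.\tag{A5}$$

*Step 2: freeing the other coordinates.* We show that $Q_r=H\{\tilde f(r),\cdot\}-H\{f(r),\cdot\}$ vanishes identically, for all but finitely many small $r$. For $s=1$ this is (A5).

For $s>1$, choose a plane through $0$ on which $a_2,\dots,a_s$ have distinct nonzero orthogonal projections. Identify this plane with $\mathbb C$, and call the projections $\zeta_j$. For $e=w^2$ with $|w|=1$,

$$|re-a_j|^2=F_j(w):=r^2+|a_j|^2-r\big(\bar\zeta_jw^2+\zeta_jw^{-2}\big).$$

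The zeros of $F_j$ are given by

$$w^2=\frac{\zeta_j}{|\zeta_j|}\,x,\qquad x+\frac1x=\frac{r^2+|a_j|^2}{r|\zeta_j|}>2.$$

They are simple. If $F_j$ and $F_l$ share a zero for two values of $r$, then $\zeta_j=\zeta_l$. Thus, apart from finitely many $r$, the zero sets are disjoint.

By (A5), $Q_r\{f(\sqrt{F_2}),\dots,f(\sqrt{F_s})\}=0$ on the unit circle. Continue this relation to a ray on which no $\sqrt{F_j}$ has limiting argument in $\pi/2+\pi\mathbb Z$. A loop around a zero of $F_j$ changes the argument of $\sqrt{F_j}$ by $\pm\pi$ and leaves the other roots unchanged. We can therefore move every limiting argument into $(-\pi/2,\pi/2)$. Lemma A1 now gives $Q_r\equiv0$.

*Step 3: Liouville's theorem.* Fix $y\in\mathbb C^{s-1}$ and let $F=H(\cdot,y)$. By Step 2 and analytic continuation,

$$F\{\tilde f(r)\}=F\{f(r)\}\quad\text{for }\operatorname{Re}r>0.$$

For large $r$ with $|\arg r|\le\pi/4$, (A2) gives $f(r)\to0$. It also gives a holomorphic logarithm $\log\tilde f(r)=r+O(\log|r|)$.

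Let $x\in\mathbb C$ be large. By Rouché's theorem on the disc $|r-\log x|\le|\log x|/2$, there is an $r$ in this disc with $\tilde f(r)=x$. Hence $F(x)=F\{f(r)\}\to F(0)$ as $|x|\to\infty$. So $F$ is constant. Since $y$ was arbitrary, $\partial_1H\equiv0$. ∎

### Appendix A.5. Proof of Corollary 1

The case $d\ge2$ follows from Theorem 2. Let $d=1$ and rescale so that $\lambda=1$.

Suppose that $\nu-1/2\notin\mathbb Z$. A relation (5) holds on an interval to the right of all the $a_j$, and so for all $t>\max_ja_j$. Lemma A1 with $F_j(w)=(w-a_j)^2$ shows that $P\equiv0$.

Suppose instead that $\nu-1/2\in\mathbb Z$. Then $f(r)$ is $e^{-r}$ times a polynomial of degree $\nu-1/2$. Take $s=4$. On each of the five intervals cut out by the $a_j$, every monomial of degree $m$ in $v(t)$ lies in the span of

$$t^je^{lt},\qquad 0\le j\le m(\nu-1/2),\quad |l|\le m,\quad j,l\in\mathbb Z.$$

These monomials therefore span a space of dimension $O(m^2)$. There are $\binom{m+3}3$ of them, so they are linearly dependent for large $m$. This gives (5). Theorem 1 completes both cases. ∎

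### Appendix A.6. Proof of Lemma 2

Let $x=\log(5pK/\alpha)$, and let $\tilde u_k(t)$ be the sample mean of $I(Y_l\in G_k)e^{\mathrm iZ_l(t)}$. Hoeffding's inequality for the real and imaginary parts gives

$$\Pr\{|\tilde u_k(t)-u_k(t)|>2\sqrt{x/n}\}\le4e^{-x}.$$

Next, $|\hat u_k(t)-\tilde u_k(t)|\le W_t/\sqrt n$, where $W_t$ is the Euclidean distance between the sorted vector $(Z_l(t))_{l\le n}$ and $(z_{r:n})_{r\le n}$. This distance is a 1-Lipschitz function of a standard Gaussian vector, and $\mathbb EW_t^2=d_n^2$. Gaussian concentration gives $\Pr(W_t>d_n+\sqrt{2x})\le e^{-x}$. A union bound completes the proof. ∎

### Appendix A.7. Proof of Theorem 3

We work on the event of Lemma 2.

**Part (i).** Let $(t,b)$ be admissible, with ball $B$ of radius $R=L^3|b|$, and put $e=b/|b|$. Suppose that $\mathbb H_{0,B,k}$ is true. It suffices to show that both population contrasts are at most $\epsilon_n$ in modulus.

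Let $\mathcal H$ be the closed linear span of $\{Z(a):a\in D\setminus B\}$, and let $\Pi$ be the orthogonal projection onto it. The variable $g=\Pr(Y\in G\mid X)$ is measurable with respect to the $\sigma$-field generated by $\mathcal H$. As in Lemma 1,

$$u(t')=\mathbf H\{\Pi Z(t')\},\qquad \mathbf H(W)=\mathbb E\big[g\exp\{\mathrm iW+(\mathbb EW^2-1)/2\}\big].$$

The map $\mathbf H$ is holomorphic on the complexification of $\mathcal H$, and $|\mathbf H(W)|\le e^{\|W\|^2/2}$.

The reproducing kernel Hilbert space of $C$ on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [26]. Each $F$ in this space defines a unique $W[F]\in\mathcal H$ with $\mathbb E\{W[F]Z(a)\}=F(a)$ for $a\in D\setminus B$. Moreover, $\|W[F]\|\le\|F\|$.

Let $\theta$ be a fixed smooth function with $\theta(a)=0$ for $|a|\le1/2$ and $\theta(a)=1$ for $|a|\ge1$. For complex $x$ with $|x|\le R/8$, put

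$$F_x(a)=\theta\Big(\frac{a-t}R\Big)\,f\Big(\lambda\sqrt{(t+xe-a)^\top(t+xe-a)}\Big).$$

Where the cutoff is nonzero, the radicand equals $|t-a|^2(1+\zeta)$ with $|\zeta|\le9/16$. Let $m_0=\lceil\nu+d/2\rceil$. Cauchy's estimates bound the derivatives of $F_x$ in $a$, up to order $m_0$, by a constant times $R^{-m_0}e^{-c'|a-t|}$. Thus $W(x)=W[F_x]$ is holomorphic, and

$$\|W(x)\|\le M_0R^{-m_0}\quad\text{for }|x|\le R/8,$$

where $M_0\ge2$ depends only on $(\nu,\lambda,d)$. For real $x$, the function $F_x$ agrees with $C(\cdot,t+xe)$ off $B$. Hence $\|W(x)\|\le1$ for real $x$, and $W(x)=\Pi Z(t+xe)$ when $t+xe\in D$.

Let $q=\lceil\log_2(M_0R^{-m_0})\rceil$. Since $R\ge1/N$, we have $q=O(L)$. The Taylor polynomial of $W$ of degree $q$ is within distance one of $W$ on $|x|\le R/16$. Its norm is therefore at most $2$ on $[-R/16,R/16]$. By Bernstein's bound for polynomials on ellipses, its norm is at most $2\exp(1)$ on the disc $|x|\le R/(16q)$.

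On this disc $\|W\|\le7$, so $\mathbf H\{W(x)\}$ is holomorphic and bounded by $\exp(25)$. The nodes satisfy $|x|\le R/L^2\le R/(32q)$ for large $n$. Subtract the Taylor polynomial of $\mathbf H\{W(x)\}$ of degree $2L-2$, which the contrasts annihilate. Both contrasts are then bounded by $4^{1-L}\exp(25)$. This is at most $\epsilon_n$ for $n\ge n_0(\nu,\lambda,d)$.

**Part (ii).** Fix an active point $a$.

*Step 1: a singular term along a lattice direction.* The series for $K_\nu$ give $f(\lambda r)=f_0(r^2)+\sigma(r)f_1(r^2)$, with $f_0$ and $f_1$ entire. Here $\sigma(r)=r^{2\nu}$ if $\nu\notin\mathbb Z$, and $\sigma(r)=r^{2\nu}\log r$ if $\nu\in\mathbb Z$. Near $a$, therefore,

$$u(t)=\sum_{l\ge0}U_l(t)\,\sigma(|t-a|)^l,$$

which is a convergent power series in $t-a$ and $\sigma$. Call $l$ *regular* if $l=0$, or if $\nu\notin\mathbb Z$ and $\nu l\in\mathbb Z$. The regular terms sum to an analytic function. By Theorem 2, the sum of the other terms does not vanish identically near $a$. By continuity, this sum is not identically zero on some line $a+xe$, where the unit vector $e$ is parallel to an integer vector.

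On this line, group the nonregular terms $x^j\sigma(|x|)^l$ by the exponent $j+2\nu l$. Let $\gamma>0$ be the first exponent with a nonzero group. For some $\eta>0$,

$$u(a+xe)=\text{(analytic function)}+|x|^\gamma\{P_0(\log|x|)+\operatorname{sign}(x)P_1(\log|x|)\}+O(|x|^{\gamma+\eta}),\tag{A6}$$

where $P_0$ and $P_1$ are polynomials, not both zero.

If $\nu\in\mathbb Z$, these polynomials have no constant term. If $\nu\notin\mathbb Z$ and $\gamma\in\mathbb Z$, then $2\nu l$ is odd throughout the group, so the group is a multiple of $\operatorname{sign}(x)x^\gamma$. In all cases, we can choose $\iota\in\{0,1\}$ such that $P_\iota\ne0$ and either $P_\iota$ is nonconstant or $\gamma+\iota$ is not an even integer.

*Step 2: the contrasts detect this term.* We have $\sum_j\beta_j\cos(jy)=\sin^{2L}(y/2)$. For $0<z<2$,

$$|x|^z=\frac2\pi\Gamma(z+1)\sin\frac{\pi z}2\int_0^\infty\frac{1-\cos xy}{y^{z+1}}\,dy.$$

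Summation and analytic continuation give, for $0<\operatorname{Re}z<2L$,

$$J_L(z):=\sum_{j\neq0}\beta_j|j|^z=-\frac2\pi\Gamma(z+1)\sin\frac{\pi z}2\int_0^\infty\frac{\sin^{2L}(y/2)}{y^{z+1}}\,dy.$$

By Laplace's method, $\sqrt L$ times the integral converges to $2\sqrt\pi\sum_{j\ge0}\{(2j+1)\pi\}^{-z-1}$, locally uniformly on $\operatorname{Re}z>0$. Hence $\sqrt LJ_L$ converges together with its derivatives. The positive real zeros of the limit are the even integers. They are simple, and $J_L$ vanishes at each of them for large $L$.

Take $b=he$. By parity, the middle term of (A6) contributes to $\Delta_\iota u(a,b)$ exactly

$$(Lh)^{-\iota}\,P_\iota(\partial_z)\{h^zJ_L(z)\}\big|_{z=\gamma+\iota}.$$

As $h\to0$ and $L\to\infty$, the highest surviving power of $\log h$ dominates. The choice of $\iota$ ensures that such a power exists. The modulus of the contribution is thus at least $c_1h^\gamma L^{-3/2}$ for some $c_1>0$. The other terms of (A6) contribute $O\{(Lh)^{\gamma+\eta}\}$, because a Taylor polynomial of the analytic part is annihilated.

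Let $h$ be the smallest admissible step length in direction $e$ with $h\ge(L^2\epsilon_n)^{1/\gamma}$. Such a step exists for large $n$, and

$$h=O\big(\max\{N^{-1},(L^2\epsilon_n)^{1/\gamma}\}\big).$$

This is bounded by a negative power of $n$, whereas $L=n^{o(1)}$. The other terms are therefore negligible, and

$$|\Delta_\iota u(a,b)|\ge\tfrac12c_1L^{1/2}\epsilon_n>3\epsilon_n.$$

Hence a ball centered at $a$ is marked. Taking the largest $\gamma$ and the largest constant over all active points and slices, its radius is at most $\delta_n$.

*Step 3: the retained balls.* By part (i), every marked ball contains a point of $\mathcal A_k$. The marked ball centered at $a$ meets a retained ball of radius at most $\delta_n$. Any active point in that retained ball is within $3\delta_n$ of $a$, so it equals $a$ for large $n$. Thus each active point has its own retained ball of radius at most $\delta_n$. There are no others, since retained balls are disjoint and each contains an active point. ∎

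### Appendix A.8. Proof of Theorem 4

Write $H_\Sigma$ for (3). For a symmetric matrix $\Theta$ with zero diagonal, define

$$\Psi(y,\Theta)=H_{I+\Theta}(1,\Theta_{12},\dots,\Theta_{1s})-H_{I+\Theta}(1-y,\Theta_{12},\dots,\Theta_{1s}).$$

This function is analytic near the origin and entire in $y$, and $\Psi(0,\Theta)=0$.

*Step 1: $\Psi$ is not identically zero.* Write $Z_a=(Z_1,Z')$. For real $y$, a Gaussian change of measure in (3) gives

$$H_\Sigma(\Sigma e_1-\mathrm iye_1)=\mathbb E_\Sigma\big[g(Z_1+y,Z')e^{\mathrm iZ_1}\big].$$

If $\Psi\equiv0$, this expression is constant in $y$ for every correlation matrix $\Sigma$ near $I$. Differentiate it at $\Sigma=I$ with respect to $\Sigma_{12},\dots,\Sigma_{1s}$, according to a multi-index $\mathbf m$. Since $\partial\varphi_\Sigma/\partial\Sigma_{1j}=\partial_1\partial_j\varphi_\Sigma$, the function

$$y\mapsto\int g_{\mathbf m}(z+y)\,\mathrm{He}_{|\mathbf m|}(z)\,e^{\mathrm iz}\varphi(z)\,dz$$

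is constant. Here $\mathrm{He}$ denotes Hermite polynomials, $\varphi$ is the standard normal density, and $g_{\mathbf m}(x)=\mathbb E_I[g(x,Z')\mathrm{He}_{\mathbf m}(Z')]$.

The kernel in this integral is a Schwartz function. Its Fourier transform is $\{\mathrm i(\omega+1)\}^{|\mathbf m|}e^{-(\omega+1)^2/2}$, which has at most one zero. The distributional Fourier transform of $g_{\mathbf m}$ is therefore supported on the origin and at most one other point. Since $g_{\mathbf m}$ is real, this support is symmetric, so it is contained in $\{0\}$. Since $g_{\mathbf m}$ is bounded, it is constant almost everywhere. This holds for every $\mathbf m$, so $g$ is free of its first argument, a contradiction.

Let $P$ be the lowest nonzero homogeneous part of $\Psi$, of degree $m_1\ge1$. Put $\ell(x)=\frac12\log(1+|x|^2)$. By homogeneity, $P\{\ell(e_1),\cdot\}$ is a nonzero polynomial. Define $m_j$ in the same way for each argument of $g$, and let $m=\max_jm_j$.

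*Step 2: the exceptional placements.* Let $\Theta^a_{jl}=K_0(\lambda|a_j-a_l|)$ for $j\neq l$. These functions are real analytic on the connected set of configurations of distinct points. We show that, for $j<l$, they satisfy no polynomial relation.

Otherwise, take a relation involving as few of them as possible, and suppose that it involves $\Theta^a_{12}$. Put $a_2=a_1+re$, and keep $a_1,a_3,\dots,a_s$ fixed. The relation becomes

$$\sum_lF_l(r)K_0(\lambda r)^l=0,$$

where the sum is finite and each $F_l$ is analytic at $0$. If the $F_l$ are not all zero, divide by their largest common power of $r$. A nonzero polynomial in $K_0(\lambda r)$ then tends to zero as $r\to0$. This is impossible, since $K_0(\lambda r)\sim\log(1/r)$. So each coefficient of a power of $\Theta^a_{12}$ vanishes on an open set of configurations, and hence on all of them. This gives a relation with fewer variables, a contradiction.

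It follows that $P\{\ell(e_1),\Theta^a\}\ne0$ outside a null set. Let $\mathcal N$ be the union of these null sets over the $s$ arguments, together with the configurations having coincident points. Fix a placement outside $\mathcal N$, and put $Q(y)=P(y,\Theta^a)$. Then $Q(0)=0$ and $Q\{\ell(e_1)\}\ne0$.

*Step 3: the utility near and far from the active pixels.* Let $\kappa=1/K_0(\lambda/N)=n^{-\xi+o(1)}$. Then $\tau=o(\kappa^m)$. Uniformly for $|x|\le\sqrt n$, and up to errors $O(\sqrt n/N)$,

$$\Sigma=I+\kappa\Theta^a,\qquad v(a_1^N+x/N)=\big(1-\kappa\ell(x),\ \kappa\Theta^a_{12},\dots,\kappa\Theta^a_{1s}\big).$$

These errors are smaller than every power of $1/n$. Since $\ell(x)=O(\log n)$, we obtain

$$u(a_1^N)-u(a_1^N+x/N)=\Psi\{\kappa\ell(x),\kappa\Theta^a\}+O(\sqrt n/N)=\kappa^{m_1}\big[Q\{\ell(x)\}+o(1)\big],\tag{A7}$$

uniformly for $|x|\le\sqrt n$. The analogous formula holds at each active pixel.

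Also, $|K_0'(r)|\le1/r$, and $H_\Sigma$ is uniformly Lipschitz on $[-1,1]^s$ for $\Sigma$ near $I$. If $t$ is at least $\varrho\ge2$ pixel widths from every active pixel, it follows that

$$|u(t+e_1/N)-u(t)|=O(1/\varrho).\tag{A8}$$

*Step 4: exact recovery.* Apply Lemma 2 to the given slice with $\alpha=1/p$. Then $\epsilon_n=o(\tau)$, and we work on the event of that lemma.

By the last expression in (A7), every active pixel passes Step 2 of Algorithm 2. By the middle expression, which is even in $x$ up to $O(\sqrt n/N)$, it also passes Step 3.

Suppose that an inactive pixel $t$ passes both steps. By (A8), after relabeling, $t=a_1^N+x/N$ with $x\in\mathbb Z^d$ and $1\le|x|=O(n^{1/4})$. Since $Q$ is nonconstant, there is a fixed integer $h$ such that $|Q(y)|\ge1$ for all $y\ge\ell(2he_1)$.

Apply the symmetry test at $t$ with the displacements $jx$, for $j=1,3,\dots,2h-1$. These have length at most $\sqrt n$ for large $n$. The test compares the pixels $a_1^N+(1\pm j)x/N$. By (A7) and $\tau=o(\kappa^{m_1})$,

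$$Q\{\ell((j+1)x)\}-Q\{\ell((j-1)x)\}=o(1).$$

Summing over $j$ gives $Q\{\ell(2hx)\}=o(1)$. This contradicts the choice of $h$. Hence exactly the active pixels are retained. ∎

## References

1. Fan, J.; Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **2008**, *70*, 849–911.
2. Zhu, L.P.; Li, L.; Li, R.; Zhu, L.X. Model-free feature screening for ultrahigh-dimensional data. *J. Am. Stat. Assoc.* **2011**, *106*, 1464–1475.
3. Li, R.; Zhong, W.; Zhu, L. Feature screening via distance correlation learning. *J. Am. Stat. Assoc.* **2012**, *107*, 1129–1139.
4. He, X.; Wang, L.; Hong, H.G. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Stat.* **2013**, *41*, 342–369.
5. Xie, J.; Lin, Y.; Yan, X.; Tang, N. Category-adaptive variable screening for ultra-high dimensional heterogeneous categorical data. *J. Am. Stat. Assoc.* **2020**, *115*, 747–760.
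6. Cook, R.D. Testing predictor contributions in sufficient dimension reduction. *Ann. Stat.* **2004**, *32*, 1062–1092.
7. Yin, X.; Hilafu, H. Sequential sufficient dimension reduction for large p, small n problems. *J. R. Stat. Soc. Ser. B* **2015**, *77*, 879–892.
8. Yuan, Z.; Chen, J.; Qiu, H.; Huang, Y. Quantile-adaptive sufficient variable screening by controlling false discovery. *Entropy* **2023**, *25*, 524.
9. Joshi, N.; Misiakiewicz, T.; Srebro, N. On the complexity of learning sparse functions with statistical and gradient queries. *arXiv* **2024**, arXiv:2407.05622.
10. Kneip, A.; Poß, D.; Sarda, P. Functional linear regression with points of impact. *Ann. Stat.* **2016**, *44*, 1–30.
11. Poß, D.; Liebl, D.; Kneip, A.; Eisenbarth, H.; Wager, T.D.; Feldman Barrett, L. Superconsistent estimation of points of impact in non-parametric regression with functional predictors. *J. R. Stat. Soc. Ser. B* **2020**, *82*, 1115–1140.
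12. Berrendero, J.R.; Cuevas, A.; Torrecilla, J.L. Variable selection in functional data classification: A maxima-hunting proposal. *Stat. Sin.* **2016**, *26*, 619–638.
13. Kalai, A.T.; Samorodnitsky, A.; Teng, S.H. Learning and smoothed analysis. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 2009; pp. 395–404.
14. Cornacchia, E.; Mikulincer, D.; Mossel, E. Low-dimensional functions are efficiently learnable under randomly biased distributions. *arXiv* **2025**, arXiv:2502.06443.
15. Chandrasekaran, G.; Klivans, A. Learning juntas under Markov random fields. *arXiv* **2025**, arXiv:2506.00764.
16. Zhu, Y.; Zeng, P. Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Am. Stat. Assoc.* **2006**, *101*, 1638–1651.
17. Cuesta-Albertos, J.A.; Fraiman, R.; Ransford, T. A sharp form of the Cramér–Wold theorem. *J. Theor. Probab.* **2007**, *20*, 201–209.
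18. Stein, M.L. *Interpolation of Spatial Data*; Springer: New York, NY, USA, 1999.
19. Bobkov, S.; Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Am. Math. Soc.* **2019**, *261*, no. 1259.
20. Fryzlewicz, P. Narrowest significance pursuit: Inference for multiple change-points in linear models. *J. Am. Stat. Assoc.* **2024**, *119*, 1633–1646.
21. Ruderman, D.L.; Bialek, W. Statistics of natural images: Scaling in the woods. *Phys. Rev. Lett.* **1994**, *73*, 814–817.
22. Olver, F.W.J.; Lozier, D.W.; Boisvert, R.F.; Clark, C.W. (Eds.) *NIST Handbook of Mathematical Functions*; Cambridge University Press: Cambridge, UK, 2010.
23. Levin, B.Ya. *Lectures on Entire Functions*; American Mathematical Society: Providence, RI, USA, 1996.
24. van der Put, M.; Singer, M.F. *Galois Theory of Linear Differential Equations*; Springer: Berlin, Germany, 2003.
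25. Brieskorn, E.; Knörrer, H. *Plane Algebraic Curves*; Birkhäuser: Basel, Switzerland, 1986.
26. Wendland, H. *Scattered Data Approximation*; Cambridge University Press: Cambridge, UK, 2005.
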